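# Forbidding intervals from the 0–1 hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Order the $n$-dimensional binary vectors by the integers they encode, and call a set of consecutive vectors an interval. The convex hull of one interval is known to have $\mathcal O(n)$ facets. We show that, for every fixed $k\ge1$, the largest possible number of facets of the convex hull is $\Theta(n^{4k-2})$ when $k$ intervals are removed from the hypercube, and $\Theta(n^{4k-3})$ when only $k$ intervals are kept.

## 1 Introduction

Let $B:=\{0,1\}^n$, ordered by binary expansion. Angulo, Ahmed and Dey [1] forbid a list of points of $B$ by splitting what remains into intervals, describing the convex hull of each interval, and joining the descriptions by disjunctive programming [4]. Their construction applies unchanged when the forbidden set $V$ consists of $k$ intervals of any lengths, and then has size $\mathcal O(kn)$. Such sets arise when an integer variable with $k$ gaps in its domain is written in binary. We ask whether the additional variables are needed: how many facets can $conv(B\setminus V)$ have?

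We show that for fixed $k$ the maximum is $\Theta(n^{4k-2})$. For the convex hull of a union of $k$ intervals it is $\Theta(n^{4k-3})$. The implied constants depend on $k$. The upper bounds rest on the fact that the normal cones of one-sided intervals intersect, within each orthant, in a very simple way, which we capture with a simplicial cone. The lower bounds come from an explicit construction.

One-sided intervals were described by Laurent and Sassano [8]; see also [6]. The linear-size description of a single interval is due to [1] and [9], and Gupte [7] extended it to bounded integer variables. For a fixed number of forbidden *points*, Angulo [3] shows that the number of facets is linear in $n$, while polynomially many points can force superpolynomially many facets. The bounds in [2] are also in terms of the number of points, which for an interval can be exponential. To our knowledge, no polynomial bound on the number of facets was known even for two general intervals. Such a bound does not follow from the case of one interval, since the convex hull of two polytopes in $\mathbb R^n$ with polynomially many facets can have $n^{\Omega(n)}$ facets [5].

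## 2 One-sided pieces

Let $N:=\{1,\dots,n\}$ and $\sigma(x):=\sum_{i\in N}2^{i-1}x_i$. An *interval* is a set

$$K(a,b):=\{x\in B:\ \sigma(a)\le\sigma(x)\le\sigma(b)\},$$

where $a,b\in B$ and $\sigma(a)\le\sigma(b)$.

**Definition 1.** *For $v\in B$ and $0\le\ell\le n$, the upper and lower pieces with endpoint $v$ and length $\ell$ are*

$$K^{\ge}(v,\ell):=\{x\in B:\ \sigma(x)\ge\sigma(v),\ x_i=v_i\ \forall i>\ell\},$$
$$K^{\le}(v,\ell):=\{x\in B:\ \sigma(x)\le\sigma(v),\ x_i=v_i\ \forall i>\ell\}.$$

*A position $i\le\ell$ is an exit of the upper piece if $v_i=0$, and of the lower piece if $v_i=1$.*

A piece consists of $v$ and, for each exit $e$, all points that agree with $v$ above $e$ and differ from $v$ at $e$. If $a\ne b$ and $s$ is the highest position at which they differ, then

$$K(a,b)=K^{\ge}(a,s-1)\cup K^{\le}(b,s-1).\tag{1}$$

A single point is an upper piece of length $0$. An interval containing $\mathbf 0$ is a lower piece of length $n$, and an interval containing $\mathbf 1$ is an upper piece of length $n$.

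For $c\in\mathbb R^n$, let $p$ and $q$ be its positive and negative parts, so that $c=p-q$. Define

$$\mathrm{cost}(x):=\sum_{i\in N}\big(p_ix_i+q_i(1-x_i)\big)=c^\top x+\sum_{i\in N}q_i .$$

The next lemma is a form of the usual dynamic program for these sets; compare [7, Proposition 3].

**Lemma 2.** *For an upper piece with endpoint $v$ and length $\ell$, let $D(0):=0$ and*

$$D(i):=\begin{cases}\min\{D(i-1),\,p_i\}&\text{if } i \text{ is an exit},\\ D(i-1)+p_i&\text{otherwise,}\end{cases}\qquad 1\le i\le \ell .$$

*For a lower piece, define $D$ in the same way with $q$ in place of $p$. The minimum cost over the piece is*

$$D(\ell)+\sum_{i>\ell}\big(p_iv_i+q_i(1-v_i)\big).$$

*Proof.* By complementing all variables, it suffices to consider an upper piece. We show by induction that $D(i)$ is the least cost of $(x_1,\dots,x_i)$ subject to encoding an integer at least as large as $(v_1,\dots,v_i)$ does.

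If $v_i=1$, then $x_i=1$ is forced and the least cost is $D(i-1)+p_i$. If $v_i=0$, then choosing $x_i=1$ frees the lower coordinates, so the least cost is $\min\{D(i-1)+q_i,\,p_i\}$. This equals $\min\{D(i-1),p_i\}$, because both expressions vanish when $q_i>0$. $\square$

## 3 Unions of one-sided pieces

**Theorem 3.** *Let $X\neq\emptyset$ be a union of at most $k$ upper pieces and at most $k$ lower pieces.*

*(a) The polytope $conv(X)$ has at most $2^{\mathcal O(k)}n^{4k-2}$ facets.*

*(b) If some position $i^*$ exceeds the length of every piece and $x_{i^*}$ is not constant on $X$, then $conv(X)$ has at most $2^{\mathcal O(k)}n^{4k-3}$ facets.*

*Proof.* We assign a short code to each facet and count the codes. In case (a), set $N':=N$ and $\varepsilon:=0$. In case (b), set $N':=N\setminus\{i^*\}$ and $\varepsilon:=1$.

Fix $I\subseteq N$ with $|I|=\dim conv(X)$ such that projection onto the coordinates in $I$ is injective on the affine hull of $X$. In case (b), choose $I$ to contain $i^*$. Every facet is then the set of minimizers of some $c$ supported on $I$, and every vector supported on $I$ that is constant on this facet is a multiple of $c$. Fix a facet and such a vector $c=p-q$.

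Let $J$ index the pieces that meet the facet. Piece $j$ has endpoint $v^j$, length $\ell_j$, and values $D_j(i)$ given by Lemma 2. For an upper piece $j\in J$, let $t_j$ be its last exit $i$ with

$$p_i<D_j(i-1),$$

and let $t_j:=0$ if there is no such exit. For a lower piece use $q$ instead. For $t_j\le i\le\ell_j$, define a linear form on $\mathbb R^{N'}$ by

$$L_{j,i}(y):=y_{t_j}+\sum\{y_l:\ t_j<l\le i,\ l\text{ is not an exit of piece } j\},$$

where $y_0:=0$. Let

$$C^+:=\big\{y\in\mathbb R_+^{N'}:\ y_i\ge L_{j,i-1}(y)\ \text{ for all upper } j\in J \text{ and all exits } i>t_j \text{ of piece } j\big\},$$

and define $C^-$ likewise from the lower pieces. By the choice of $t_j$, we have $D_j(i)=L_{j,i}(p)$ for every upper $j\in J$ and $t_j\le i\le\ell_j$. Hence $p\in C^+$, and similarly $q\in C^-$, where $p$ and $q$ are restricted to $N'$.

**Claim 1:** There are linear forms $\Lambda_i$, each depending only on coordinates below $i$, such that

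$$C^+=\{y:\ y_i\ge\Lambda_i(y)\ \ \forall i\in N'\}.$$

The same holds for $C^-$.

Let $C_i$ be the cone in the coordinates up to $i$ defined by those constraints of $C^+$ that bound these coordinates from below. We show by induction on $i$ that the forms $L_{j,i}$, for upper $j\in J$ with $t_j\le i\le\ell_j$, are totally ordered on $C_i$. That is, of any two of them, one is at least the other on all of $C_i$. For $i=0$ all these forms are zero.

For the inductive step, the forms at position $i$ fall into three classes.

- If $t_j<i$ and $i$ is an exit of piece $j$, then $L_{j,i}=L_{j,i-1}\le y_i$ on $C_i$.
- If $t_j=i$, then $L_{j,i}=y_i$.
- If $t_j<i$ and $i$ is not an exit of piece $j$, then $L_{j,i}=y_i+L_{j,i-1}\ge y_i$ on $C_i$.

Within each class the forms are ordered by the inductive hypothesis, and the classes are ordered as listed. This completes the induction.

Consequently, among the lower bounds imposed on $y_i$, including $0$, one is largest on all of $C_{i-1}$. We take it as $\Lambda_i$. $\Diamond$

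The change of variables $y_i\mapsto y_i-\Lambda_i(y)$ is triangular and maps $C^+$ onto the nonnegative orthant. Let

$$T^+:=\{i\in N':\ p_i>\Lambda_i(p)\},\qquad \Phi^+:=\{y\in C^+:\ y_i=\Lambda_i(y)\ \ \forall i\notin T^+\}.$$

Then $\Phi^+$ is a face of $C^+$ of dimension $|T^+|$ with $p$ in its relative interior. Define $T^-$ and $\Phi^-$ from $q$ and $C^-$. The *code* of the facet is

$$\big(J,\ (t_j)_{j\in J},\ T^+,\ T^-\big).$$

It determines $C^\pm$ and $\Phi^\pm$.

**Claim 2:** We have $|T^+|+|T^-|\le2k-\varepsilon$, and the code determines the line $\mathbb Rc$.

The inequality $y_i\ge0$ is valid for $C^+$. Hence, if $p_i=0$, then $y_i=0$ on all of $\Phi^+$. The same holds for $q$ and $\Phi^-$. Let $E$ be the space of vectors

$$\tilde c=y-y'+\lambda e_{i^*},\qquad y\in\operatorname{span}\Phi^+,\quad y'\in\operatorname{span}\Phi^-,\quad\lambda\in\mathbb R,$$

with the last term omitted in case (a). The summands have disjoint supports, so this representation is unique and

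$$\dim E=|T^+|+|T^-|+\varepsilon .$$

Moreover, $c\in E$, and every vector of $E$ is supported on $I$.

Let $\tilde c\in E$ be close to $c$. Then $y\in\Phi^+$ and $y'\in\Phi^-$, so $y$ and $y'$ are the positive and negative parts of $\tilde c$ on $N'$. Run the recursion of Lemma 2 for $\tilde c$ on an upper piece $j\in J$. If $t_j>0$, the strict inequality defining $t_j$ persists by continuity. Thus the value at position $t_j$ is $y_{t_j}$ in all cases. Since $y\in C^+$, later exits leave the value unchanged. The minimum of $\tilde c^\top x$ over the piece is therefore

$$\mu_j(\tilde c):=L_{j,\ell_j}(y)+\sum_{i\in N',\,i>\ell_j}\big(y_iv^j_i+y'_i(1-v^j_i)\big)-\sum_{i\in N'}y'_i+\lambda v^j_{i^*}.$$

For a lower piece the first term is $L_{j,\ell_j}(y')$. Each $\mu_j$ is a linear form on $E$ determined by the code.

Let $E_0\subseteq E$ be the subspace on which all $\mu_j$, $j\in J$, agree, and let $\mu$ be their common value. Then $c\in E_0$ and $\dim E_0\ge\dim E-|J|+1$.

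Take a small $g\in E_0$. The pieces outside $J$ contain no minimizer of $c\pm g$ over $X$, by continuity. Hence

$$(c\pm g)^\top x\ge\mu(c)\pm\mu(g)\qquad\forall x\in X .$$

On the facet we have $c^\top x=\mu(c)$, and these two inequalities give $g^\top x=\mu(g)$. Thus $g$ is constant on the facet, and so it is a multiple of $c$. We conclude that $E_0=\mathbb Rc$ and $\dim E\le|J|\le2k$. $\Diamond$

**Claim 3:** Let $j$ be an upper piece in $J$ with the smallest $t_j$. Then $t_j=0$, or $t_j\in T^+$, or $t_j$ is the first exit of piece $j$ after some element of $T^+$. The same holds for lower pieces and $T^-$.

For $i\le t_j$, the only lower bound on $y_i$ in $C^+$ is $0$. So such a position belongs to $T^+$ exactly when $p_i>0$.

Suppose that $t_j>0$ and $t_j\notin T^+$. Then $p_{t_j}=0<D_j(t_j-1)$. Hence there is a last position $l<t_j$ with $p_l>0$, and $l\in T^+$. An exit strictly between $l$ and $t_j$ would set $D_j$ to zero, and $D_j$ would stay zero up to $t_j-1$. So there is no such exit, and $t_j$ is the first exit after $l$. $\Diamond$

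We now count codes. There are at most $4^k$ choices for $J$ and, by Claim 2, at most $(2n+1)^{2k-\varepsilon}$ choices for $(T^+,T^-)$. Given these, consider the upper pieces in $J$. There are at most $k$ choices for a piece with the smallest $t_j$, at most $4k+1$ choices for this value by Claim 3, and at most $(n+1)^{k-1}$ choices for the other values. The same count applies to the lower pieces.

A line $\mathbb Rc$ accounts for at most two facets. The number of facets is therefore at most

$$2\cdot4^k\,(2n+1)^{2k-\varepsilon}\,\big(k(4k+1)(n+1)^{k-1}\big)^2=2^{\mathcal O(k)}\,n^{4k-2-\varepsilon}.\qquad\square$$

## 4 Intervals with many facets

We now choose the intervals so that all the free entries of the code can vary independently.

**Theorem 4.** *Let $k\ge2$, $h\ge1$ and $n\ge6kh+k+1$.*

*(a) There is a union $V$ of at most $k$ intervals such that $conv(B\setminus V)$ has at least $h^{4k-2}$ facets.*

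*(b) There is a union $X$ of $k$ intervals such that $conv(X)$ has at least $h^{4k-3}$ facets.*

*Proof.* We first prove (a).

**The intervals.** Divide $N$ into consecutive blocks, from the lowest position to the highest, as follows:

$$S^+,\ S^-,\quad\big(G_j^+,\ F_j^+,\ G_j^-,\ F_j^-,\ \{s_j\}\big)_{j=1,\dots,k-1},\quad E^+,\ E^-,\ \{z\}.$$

The blocks $G_j^\pm$ and $F_1^\pm$ have $2h$ positions each. The blocks $S^\pm$, $E^\pm$, and $F_j^\pm$ for $j\ge2$ have $h$ positions each. This uses $6kh+k$ positions, and any surplus is put in $S^+$. View each $G_j^\pm$ as $h$ consecutive pairs, each with a first and a second position. Let $A_j^\pm$ consist of $F_j^\pm$ and the first positions of the pairs in $G_j^\pm$.

Let $r\in B$ equal $1$ on the blocks with superscript $-$, and $0$ elsewhere. For $R\subseteq N$, let $r\oplus R$ be obtained from $r$ by flipping the coordinates in $R$. Define

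$$a^0:=r\oplus\big(S^+\cup E^+\cup\{s_1,\dots,s_{k-1}\}\big),\qquad b^0:=r\oplus(S^-\cup E^-),$$
$$a^j:=r\oplus A_j^+,\qquad b^j:=r\oplus\big(A_j^-\cup\{s_j\}\big)\qquad(1\le j\le k-1),$$

and

$$X:=K^{\ge}(a^0,n)\ \cup\ K^{\le}(b^0,n)\ \cup\ \bigcup_{j=1}^{k-1}K(a^j,b^j).$$

This is a union of $k+1$ intervals, and it contains $\mathbf 0$ and $\mathbf 1$. Hence $V:=B\setminus X$ is a union of at most $k$ intervals. By (1), $K(a^j,b^j)$ splits into two pieces of length $s_j-1$. We refer to each of the $2k$ pieces by its endpoint.

**The inequalities.** For each of the two signs, independently, choose

$$\alpha\in S^\pm,\qquad\eta\in E^\pm,\qquad m_1,\dots,m_{k-1}\in\{1,\dots,h\},\qquad\varphi_j\in F_j^\pm\quad(2\le j\le k-1).$$

These are $2k-1$ parameters for each sign, so there are at least $h^{4k-2}$ choices in total. We attach the sign to a parameter only when needed.

For each sign, put $\delta:=1/(m_1+2h)$ and define weights $w_i$ on the blocks of that sign by the following table.

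| position $i$ | $w_i$ |
|---|---|
| $\alpha$ | $\delta$ |
| first position of a pair in $G_j^\pm$ | $\delta$ |
| second position of the $\rho$-th pair in $G_j^\pm$ | $\max\{1,\ \rho-h+m_j\}\,\delta$ |
| $\varphi_j$, for $j\ge2$ | $\delta+1-(m_j+h)\delta$ |
| any other position of $F_j^\pm$ | $\delta$ |
| $\eta$ | $1-\delta$ |

Set $w_z:=1$ and all remaining weights to zero. Since $m_j+h<m_1+2h$, we have $w_{\varphi_j}>\delta$. Writing $w(R):=\sum_{i\in R}w_i$, we also have

$$w(F_j^\pm)=1-m_j\delta\qquad(1\le j\le k-1).\tag{2}$$

Consider the inequality

$$\sum_{i:\,r_i=0}w_ix_i+\sum_{i:\,r_i=1}w_i(1-x_i)\ \ge\ 1.\tag{3}$$

Its left-hand side is $\mathrm{cost}(x)$ for the vector $c$ with $c_i=(1-2r_i)w_i$.

The parameters can be read off from $w$. The supports in $S^\pm$ and $E^\pm$ give $\alpha$, $\eta$ and $\delta$. The last weight in $G_j^\pm$ is $m_j\delta$. The only weight in $F_j^\pm$ exceeding $\delta$ is at $\varphi_j$. So different choices give different hyperplanes.

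**Claim 1:** Inequality (3) is valid for $X$.

We apply Lemma 2 to each piece.

For the piece $a^0$, the value $D$ equals $\delta^+$ after $S^+$. The exits are $z$ and the positions of the blocks $G_j^+$ and $F_j^+$. The latter have $p_i\ge\delta^+$, and all other positions between $S^+$ and $E^+$ have $p_i=0$. So $D$ stays at $\delta^+$ until $E^+$ raises it to $1$, and the exit $z$ leaves it at $1$. In the same way, for $b^0$ the value is $\delta^-$ after $S^-$ and becomes $1$ in $E^-$.

For the piece $a^j$ with $j\ge1$, every position below $G_j^+$ is an exit or has $p_i=0$, so $D=0$ on entering $G_j^+$. In each pair, the first position adds $\delta$ and the second is an exit. By induction on $\rho$, the value after the $\rho$-th pair is $\max\{1,\rho-h+m_j\}\delta$. Thus $D=m_j\delta$ after $G_j^+$, and $D=1$ after $F_j^+$ by (2). The remaining positions below $s_j$ are not exits and have $p_i=0$. The fixed coordinates cost nothing. The same computation applies to $b^j$ with the opposite sign, since $w_{s_j}=0$.

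Hence the minimum cost on every piece is $1$. $\Diamond$

**Claim 2:** Inequality (3) defines a facet.

Call a point of $X$ *tight* if its cost is $1$. Suppose that $\gamma\in\mathbb R^n$ and $\kappa\in\mathbb R$ satisfy $\gamma(R)=\kappa$ for every tight point $r\oplus R$. We show that $\gamma=\kappa w$.

Position $z$ is an exit of $a^0$. So $r\oplus\{z\}$ is tight, and so is $r\oplus\{z,i\}$ whenever $w_i=0$. Therefore $\gamma_z=\kappa$, and $\gamma_i=0$ whenever $w_i=0$.

For an exit $e$ of the piece with endpoint $v$, let $v[e]$ be the point that agrees with $v$ above $e$, differs from $v$ at $e$, and agrees with $r$ below $e$. It belongs to the piece. We treat the sign $+$; the argument for the sign $-$ is the same with $b^j$ in place of $a^j$.

The point $a^0$ is tight. So is $a^0[e]$ for every $e$ in a block $G_j^+$ or $F_j^+$ with $w_e=\delta$. These points give

$$\gamma_\eta=\kappa-\gamma_\alpha,\qquad\gamma_e=\gamma_\alpha\ \text{ for all such } e.\tag{4}$$

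Let $e_\rho$ be the second position of the $\rho$-th pair in $G_j^+$. For $h-m_j+1\le\rho\le h$, the point $a^j[e_\rho]$ has cost

$$(\rho-h+m_j)\delta+(h-\rho)\delta+w(F_j^+)=1 .$$

Using (4) on the first positions of the later pairs, we obtain

$$\gamma_{e_\rho}+(h-\rho)\gamma_\alpha+\gamma(F_j^+)=\kappa .$$

For $\rho=h-m_j+1$ we have $w_{e_\rho}=\delta$, so $\gamma_{e_\rho}=\gamma_\alpha$. It follows that

$$\gamma(F_j^+)=\kappa-m_j\gamma_\alpha,\qquad\gamma_{e_\rho}=(\rho-h+m_j)\gamma_\alpha\quad(h-m_j+1\le\rho\le h).\tag{5}$$

For $j=1$, (4) gives $\gamma(F_1^+)=2h\gamma_\alpha$, and then (5) gives $\gamma_\alpha=\kappa\delta$. Now (4) and (5) yield $\gamma_i=\kappa w_i$ at every position of sign $+$ other than the $\varphi_j$. The first equation of (5), together with (2), yields it at $\varphi_j$.

Thus the tight points affinely span a hyperplane. The point $r\oplus\{z,\alpha^+\}$ belongs to $X$ and is not tight, so (3) defines a facet. $\Diamond$

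This proves (a).

For (b), carry out the construction on the first $n-1$ positions and put $r_n:=0$. Extend $b^0$ by a last coordinate $1$, and every other endpoint by a last coordinate $0$. Let

$$X:=\bigcup_{j=0}^{k-1}K(a^j,b^j).$$

By (1), the pieces $a^0$ and $b^0$ have length $n-1$. Choose the parameters as before, except that $\eta^-:=n$. Thus $w$ vanishes on $E^-$, and $w_n=1-\delta^-$.

The piece $b^0$ now has $D(n-1)=\delta^-$ and pays $1-\delta^-$ for its fixed coordinate, so its minimum cost is still $1$. The other pieces pay nothing at position $n$. This gives Claim 1. The proof of Claim 2 holds as written, because $b^0$ and all the points $b^0[e]$ differ from $r$ at $\eta^-=n$. One parameter has been fixed, which leaves at least $h^{4k-3}$ facets. $\square$

## 5 Facets of $conv(B\setminus V)$

Let $f_k(n)$ be the largest number of facets of $conv(B\setminus V)$, where $V\ne B$ is a union of at most $k$ intervals. Let $g_k(n)$ be the largest number of facets of the convex hull of a nonempty union of at most $k$ intervals.

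**Theorem 5.** *For all $k\ge1$ and $n\ge8k$,*

$$\Big\lfloor\frac n{8k}\Big\rfloor^{4k-2}\le f_k(n)\le2^{\mathcal O(k)}n^{4k-2},\qquad\Big\lfloor\frac n{8k}\Big\rfloor^{4k-3}\le g_k(n)\le2^{\mathcal O(k)}n^{4k-3}.$$

*In particular, $f_k(n)=\Theta(n^{4k-2})$ and $g_k(n)=\Theta(n^{4k-3})$ for every fixed $k$.*

*Proof.* The complement of at most $k$ intervals consists of at most one interval containing $\mathbf 0$, at most one containing $\mathbf 1$, and at most $k-1$ others. By Section 2, it is a union of at most $k$ upper and at most $k$ lower pieces. Theorem 3(a) gives the upper bound on $f_k$.

Now consider a union of at most $k$ intervals. If all are single points, the convex hull has at most $2^k$ facets. Otherwise, split them by (1), and let $i^*$ be the largest position $s$ that occurs. Then $x_{i^*}$ is not constant on the union, and $i^*$ exceeds the length of every piece. Theorem 3(b) gives the upper bound on $g_k$.

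For $k\ge2$, the lower bounds follow from Theorem 4 with $h=\lfloor n/(8k)\rfloor$.

For $k=1$, the hypercube itself shows that $g_1(n)\ge2n$. For $f_1$, forbid all $x$ with $1\le\sigma(x)\le2^{n-1}-2$. What remains is the half $x_n=1$ together with the points $\mathbf 0$ and $(1,\dots,1,0)$. For distinct $i,l<n$, the inequality $x_i-x_l\le x_n$ is valid. It is tight at those two points and on the $(n-3)$-dimensional face $x_n=x_i=1$, $x_l=0$, and together these span a hyperplane. Hence $f_1(n)\ge(n-1)(n-2)$. $\square$

The description of one interval in [1] has coefficients in $\{0,\pm1\}$. Although two intervals still give polynomially many facets, the coefficients can then be exponentially large.

**Proposition 6.** *For $n\ge3$, there is a union of two intervals whose convex hull is full-dimensional and has a facet whose first $n-1$ coefficients are the Fibonacci numbers $1,1,2,3,5,\dots$*

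*Proof.* Let $a_1=a'_1=1$, $a_n=0$ and $a'_n=1$. For $1<i<n$, let $a_i=1$ exactly when $i$ is even, and $a'_i=1$ exactly when $i$ is odd. Take

$$X:=K^{\ge}(a,n-1)\cup K^{\ge}(a',n-1).$$

Let $c_1,\dots,c_{n-1}$ be the Fibonacci numbers, and choose $c_n$ so that $c^\top a=c^\top a'$. Each $1<i<n$ is an exit of exactly one of the two pieces. If $v$ is the endpoint of that piece, the standard identities for sums of alternate Fibonacci numbers give

$$c_i=\sum_{l<i}c_lv_l.\tag{6}$$

By Lemma 2, both $a$ and $a'$ minimize $c^\top x$ over $X$. By (6), so does the point that agrees with $v$ above $i$, equals $1$ at $i$, and equals $0$ below $i$.

Any vector that is constant on these minimizers satisfies (6) and takes equal values at $a$ and $a'$. It is therefore determined by its first entry, so the minimizers span a hyperplane. Finally, $\mathbf 1\in X$ is not a minimizer, since $a'_2=0$. Hence $conv(X)$ is full-dimensional and $c$ defines a facet. $\square$
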